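\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Bounded confidence dynamics and graph control:\\ the worst-case time to consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{no one left behind} control of Li, Motsch and Weber is designed to drive bounded confidence dynamics to a consensus from any connected configuration. We study how long this takes. In dimension two and higher the control must first be corrected, since we find five agents that it allows to disconnect. Our correction leaves the one dimensional model unchanged. For the corrected dynamics, with an interaction function that is continuous and positive on $[0,1]$ and a critical radius in $(0,1)$, we construct generalized solutions. Along each of them, $N$ initially connected agents all interact after a time $O(N^2\log N)$ and then converge exponentially to a consensus. The constant does not depend on the dimension. For the indicator interaction function the order $N^2\log N$ is attained, so it is the exact worst case in every dimension. For the original control and its relaxed version we obtain the bound $O(N^4)$ along every trajectory that stays connected.
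\end{abstract}
\tableofcontents

\section{Introduction}

In bounded confidence models of opinion formation, an agent listens only to those whose opinions lie within a fixed range of its own \cite{HK,survey}. The network of interactions therefore moves with the opinions. It often breaks into pieces, each of which settles on its own opinion, and a consensus depends on the network staying connected \cite{MT}. This suggests controlling the agents so that they keep their links. Such a control also slows them down, and we would like to know by how much.

Li, Motsch and Weber \cite{LMW} proposed a control of this kind, the \emph{no one left behind} (NOLB) dynamics, in which an agent may not move away from a distant neighbor located behind it. Their main theorem states that a connected configuration converges to a consensus in any dimension. The argument is by compactness and gives no rate. On the line they also bound the time $\tau$ after which all agents interact. For $N$ agents with initial diameter $D_0$, the constants in that proof give a bound no better than $N^9(D_0-1)$. They leave open both a rate in higher dimensions and a sharp rate on the line, and we know of no later progress on either question.

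More is known about neighboring models. The uncontrolled discrete time Hegselmann--Krause model freezes in $O(N^3)$ steps on the line \cite{BBCN} and in $O(N^4)$ steps in any dimension \cite{Mar}. The quadratic lower bound of Wedin and Hegarty \cite{WH} was recently made cubic by Ye and Goel \cite{YG}. In robot gathering, strategies that move every corner of the convex hull inward at unit speed take time $O(ND_0)$ in the plane \cite{LMMP} and $O(N^{3/2}D_0)$ in space \cite{BCM}. These estimates do not apply to the NOLB dynamics, where a corner with no distant neighbor may barely move.

We first show that the main theorem of \cite{LMW} fails as stated in dimension two and higher. While taking care of a neighbor behind it, an agent can be deflected away from a neighbor in front of it and lose that link. The remedy is to take care of all distant neighbors, and we call the result the \emph{annular} NOLB dynamics. On the line they coincide with the original ones. Since the equations are discontinuous, we work with generalized solutions, which we show to exist, and we require that links of length exactly one at the initial time be kept. Throughout, the interaction function is continuous and positive on $[0,1]$ and the critical radius lies in $(0,1)$.

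Our main result is that every solution of the annular dynamics with connected initial data satisfies $\tau=O(N^2\log N)$, with an explicit constant that does not depend on the dimension. On the line we obtain $\tau=O(ND_0\log N)$. For the indicator interaction function both orders are attained, the second in the range $4\le D_0\le N/2$. Part of the argument applies to the original control and to the relaxed control of \cite{LMW}, whose convergence was studied there only numerically. For these we prove consensus, with $\tau=O(N^4)$, along every trajectory that stays connected.

The proof plays two functionals against each other. The first is the largest average (smoothed) distance between two agents drawn from a common probability distribution. Maximal energies of this type and their optimality conditions are classical in distance geometry \cite{Bj,AS}. The second is a localized form of the usual bounded confidence energy \cite{RMF,MT,Mar}. The lower bound uses a dumbbell configuration, an idea taken from \cite{WH}.

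\section{Bounded confidence opinion dynamics}

We consider $N\ge3$ agents with opinions $x_1,\dots,x_N\in\R^d$ and write $r_{ij}=|x_j-x_i|$. The interaction function $\Phi$ is continuous and positive on $[0,1]$ and vanishes on $(1,\infty)$. Without control, agent $i$ moves with the \emph{desired velocity}
\begin{equation}\label{eq:w}
 w_i=\frac1{s_i}\sum_{j=1}^N\Phi_{ij}(x_j-x_i),\qquad \Phi_{ij}=\Phi(r_{ij}),\qquad s_i=\sum_{j=1}^N\Phi_{ij}.
\end{equation}
Multiplying $\Phi$ by a constant changes nothing, so we assume
\[
 1\le\Phi\le\kappa\ \text{ on }[0,1],\qquad \kappa=\max_{[0,1]}\Phi\,\big/\min_{[0,1]}\Phi .
\]
The neighbors of $i$ form the set $\cN_i=\{j: r_{ij}\le1\}$, which contains $i$. With $n_i=|\cN_i|$ we have $n_i\le s_i\le\kappa n_i$.

\begin{defn}
A configuration is \textbf{connected} if the graph linking the pairs with $r_{ij}\le1$ is connected. A trajectory converges to a \textbf{consensus} if all the $x_i(t)$ have a common limit. We denote the diameter by $D(t)=\max_{i,j}r_{ij}(t)$, and we set $D_0=D(0)$ and
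\[
 \tau=\inf\{t\ge0: D(t)\le1\}.
\]
\end{defn}

We will see that convergence after time $\tau$ is exponential, at a rate that does not depend on $N$. The whole problem is thus to estimate $\tau$.

\section{No one left behind - correcting the control}

\subsection{Critical region}

Fix a critical radius $0<r_*<1$ and put
\[
 \rho=1-r_*,\qquad \eps=\min(r_*,\rho/2)\le\tfrac13 .
\]
The \emph{critical neighbors} of agent $i$, and those among them that are \emph{behind} it, are
\[
 \cA_i=\{j:\rho\le r_{ij}\le1\},\qquad \cB_i=\{j\in\cA_i:\ip{w_i}{x_j-x_i}\le0\}.
\]
To a set $S\subseteq\cA_i$ we associate the closed convex cone
\[
 \cC_i(S)=\{v\in\R^d:\ip{v}{x_j-x_i}\ge0\ \text{ for all }j\in S\},
\]
and we write $P_{\cC}$ for the Euclidean projection onto a cone $\cC$.

\begin{model}[NOLB \cite{LMW}]\label{m:old}
The \textbf{no one left behind} dynamics are
\[
 \dot x_i=P_{\cC_i(\cB_i)}(w_i).
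\]
\end{model}

The proof of \cite[Proposition 2]{LMW} takes $\ip{\dot x_i}{x_j-x_i}$ to be nonnegative for every $j\in\cA_i$. For $j\in\cA_i\setminus\cB_i$ this is true of $w_i$, but it need not be true of the projection of $w_i$. The next example shows that both that proposition and \cite[Theorem 1]{LMW} fail when $d\ge2$, for every $r_*\in(0,1)$.

\begin{example}\label{ex:break}
Let $\Phi=\mathbf 1_{[0,1]}$, choose $a$ with $\max(\rho,3/4)<a<1$, and place five agents at time $0$ at
\begin{gather*}
 x_1=(-1-a,0),\qquad x_2=(-1,0),\qquad x_3=(0,0),\\
 x_4=\big(\tfrac{4a}5,-\tfrac{3a}5\big),\qquad x_5=(0,a).
\end{gather*}
The links are $12$, $23$, $34$ and $35$, and all are critical. We have $3w_2=(1-a,0)$ and $4w_3=(\frac{4a}5-1,\frac{2a}5)$. The scalar products of $4w_3$ with $x_2-x_3$, $x_4-x_3$ and $x_5-x_3$ are
\[
 1-\tfrac{4a}5>0,\qquad \tfrac{a(2a-4)}5<0,\qquad \tfrac{2a^2}5>0 .
\]
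Hence $\cB_2=\{1\}$, $\cB_3=\{4\}$, and the other sets $\cB_i$ are empty. Model~\ref{m:old} gives
\[
 \dot x_2=0,\qquad \dot x_3=\tfrac{4a-3}{20}\big(\tfrac35,\tfrac45\big),\qquad \dot r_{23}=\tfrac{3(4a-3)}{100}>0 .
\]
With these links and sets $\cB_i$ held fixed, the equations are smooth near this configuration. Solve them backward on a short interval $[-\delta,0]$. For $t<0$ we have $r_{23}<1$, and the strict inequalities above persist. We obtain a classical solution of Model~\ref{m:old} which at time $-\delta$ is connected by links of length less than one.

For $t>0$, let the groups $\{1,2\}$ and $\{3,4,5\}$ evolve separately and without control. Agents $1$ and $2$ approach their midpoint, so their first coordinates are less than $-1$. The other three form an isosceles triangle with apex $x_3$, which stays inside its initial position and so has nonnegative first coordinates. The two groups therefore never interact. The base $\ell$ and height $h$ of the triangle satisfy $(\dot\ell,\dot h)=(-\ell/2,-7h/6)$ while $\ell>1$, and $(\dot\ell,\dot h)=(-\ell,-h)$ afterwards, so the triangle never degenerates. The apex moves along the axis toward the base. Each base agent moves toward the apex or the centroid, and the base angles are acute. Thus every $\cB_i$ is empty.

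This Lipschitz curve satisfies Model~\ref{m:old} at all times but two, and it converges to two distinct opinions. The break is forced: near the configuration at time $0$, the model gives $\dot r_{23}>0$ both with and without the link $23$.
\end{example}

\subsection{Annular no one left behind dynamics}

To exclude this behavior we let each agent take care of its whole critical annulus.

\begin{model}[Annular NOLB]\label{m:new}
The \textbf{annular no one left behind} dynamics are
\[
 \dot x_i=P_{\cC_i(\cA_i)}(w_i).
\]
\end{model}

\begin{remark}\label{rem:same}
Since $\cC_i(\cA_i)\subseteq\cC_i(\cB_i)$, the two models prescribe the same velocity whenever the velocity of Model~\ref{m:old} belongs to $\cC_i(\cA_i)$. We have thus changed the dynamics only where the inequality used in \cite{LMW} is violated. For agents on a line the two models coincide: both give $\dot x_i=0$ if $\cB_i\neq\emptyset$, and $\dot x_i=w_i$ otherwise.
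\end{remark}

The right-hand sides are discontinuous, so we must say what a solution is. We retain only the variational properties of the projection.

\begin{defn}\label{def:sol}
A locally Lipschitz curve $(x_i(t))_i$, $t\ge0$, with velocities $v_i=\dot x_i$, is an \textbf{admissible motion} if for almost every $t$ and every $i$:
\begin{itemize}
\item[\rm(S1)] $|v_i|^2\le\ip{w_i}{v_i}$;
\item[\rm(S2)] $\ip{u}{v_i}\ge\ip{u}{w_i}$ for every $u$ such that $\ip{u}{x_j-x_i}>0$ for all $j\in\cA_i$.
\end{itemize}
It is a \textbf{solution} of Model~\ref{m:new} if in addition, for almost every $t$,
\begin{itemize}
\item[\rm(S3)] $\ip{v_i}{x_j-x_i}\ge0$ whenever $\rho<r_{ij}\le1$,
\end{itemize}
and if pairs with $r_{ij}(0)=1$ satisfy $r_{ij}(t)\le1$ for all $t$.
\end{defn}

The last requirement is void for generic initial data. It is needed because an equation imposed almost everywhere cannot see a link that exists only at $t=0$.

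\begin{remark}\label{rem:proj}
The projection $v=P_\cC(w)$ is characterized by $v\in\cC$, $\ip{w-v}{v}=0$ and $\ip{w-v}{u}\le0$ for all $u\in\cC$ (the last property is \cite[Lemma 1]{LMW}). Hence a locally Lipschitz curve with $\dot x_i=P_{\cC_i(S_i)}(w_i)$ almost everywhere is an admissible motion, for any choice of sets $S_i(t)\subseteq\cA_i$. If $S_i=\cA_i$ it also satisfies (S3). Conversely, (S1)--(S3) force $v_i=P_{\cC_i(\cA_i)}(w_i)$ when no $r_{ij}$ equals $\rho$ and $\cC_i(\cA_i)$ is $\{0\}$ or has nonempty interior.
\end{remark}

We will use (S2) in the following form as well. If there is at least one vector $u$ as in (S2), then such vectors are dense in $\cC_i(\cA_i)$, and Farkas' lemma gives
\begin{equation}\label{eq:farkas}
 v_i=w_i+\sum_{j\in\cA_i}\lambda_{ij}(x_j-x_i)\qquad\text{with }\lambda_{ij}\ge0 .
\end{equation}

\begin{prop}\label{prop:exist}
From every initial configuration, Model~\ref{m:new} has a solution on $[0,\infty)$.
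\end{prop}

The proof is in the appendix. We do not claim uniqueness, and our upper bounds hold for all solutions.

\section{Convergence to a consensus}

\subsection{Preservation of connectivity}

We begin with two properties identified in \cite{LMW}, contraction and the trapping of links, which we need for the curves of Definition~\ref{def:sol}. The exponential estimate below was proved there for $d=1$. We repeatedly use an elementary fact: if $g=\max_\alpha g_\alpha$, if $\alpha$ is a maximizer at time $t$, and if $g$ and $g_\alpha$ are differentiable at $t$, then $\dot g(t)=\dot g_\alpha(t)$. Indeed, $g-g_\alpha$ has a minimum at $t$.

\begin{prop}\label{prop:contract}
Along an admissible motion the convex hull of the opinions is non-increasing. If $\tau<\infty$, then
\[
 D(t)\le e^{-(t-\tau)/\kappa}\qquad\text{for }t\ge\tau,
\]
and the motion converges to a consensus.
\end{prop}
\begin{proof}
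Let $c\in\R^d$ and let $p$ be an agent farthest from $c$. Expanding $|x_j-c|^2\le|x_p-c|^2$ gives $\ip{c-x_p}{x_j-x_p}\ge r_{pj}^2/2$ for all $j$. By (S2),
\begin{equation}\label{eq:far}
 \ip{c-x_p}{v_p}\ge\ip{c-x_p}{w_p}\ge\frac1{\kappa N}\sum_{j\in\cN_p}\ip{c-x_p}{x_j-x_p}\ge0 .
\end{equation}
So $\max_i|x_i-c|^2$ is non-increasing. A compact convex set is the intersection of the closed balls containing it, and the first claim follows.

For $t\ge\tau$ all agents are neighbors. If $r_{pq}=D$, we apply \eqref{eq:far} to $p$ with $c=x_q$ and to $q$ with $c=x_p$. Adding the results gives $\frac12\frac{d}{dt}D^2\le-D^2/\kappa$ almost everywhere. The nested convex hulls thus shrink to a point at the stated rate.
\end{proof}

\begin{prop}\label{prop:trap}
Along a solution of Model~\ref{m:new}, if $\rho\le a<1$ and $r_{ij}(t_0)\le a$, then $r_{ij}(t)\le a$ for all $t\ge t_0$. In particular the relation $r_{ij}<1$ persists, and a solution that is connected at time $0$ stays connected.
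\end{prop}
\begin{proof}
By (S3), applied to $i$ and to $j$, the distance $r_{ij}$ is non-increasing on any time interval during which it lies in $(a,1)$. It therefore cannot rise above $a$. Initial links of length exactly one are kept by definition.
\end{proof}

Let $G_\eps(t)$ be the graph linking the pairs with $r_{ij}(t)\le1-\eps$, and let $L$ be the number of connected components of $G_\eps(0)$.

\begin{cor}\label{cor:count}
Along a solution of Model~\ref{m:new}, at most $2(L-1)$ proper subsets of $\{1,\dots,N\}$ ever occur as components of $G_\eps(t)$.
\end{cor}
\begin{proof}
Since $1-\eps\ge\rho$, the graph only gains edges, so its components can only merge. Each new component lowers their number. If $L\ge2$, at most $L-2$ proper subsets are added to the $L$ initial ones. If $L=1$, there are none.
\end{proof}

\subsection{Emergence of a consensus}

\subsubsection{Multi Dimensional Case}

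We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $0<r_*<1$, and let $\Phi$ be continuous and positive on $[0,1]$. Every solution of Model~\ref{m:new} with a connected initial configuration converges to a consensus. It satisfies $D(t)\le e^{-(t-\tau)/\kappa}$ for $t\ge\tau$, and
\begin{equation}\label{eq:main}
 \tau\le\frac{4\kappa}{\eps^2}\,ND_0+16800\,\kappa^3\,(L-1)\,N\log N .
\end{equation}
In particular $\tau\le CN^2\log N$, where $C$ depends only on $\kappa$ and $r_*$.
\end{theorem}

The diameter is a poor measure of progress when $d\geq2$, so we replace it by a functional $V$ that takes many extreme agents into account at once. The obstacle to the decay of $V$ comes from agents whose neighbors are all very close to them.

\begin{defn}
A proper subset $K$ of the agents is a \textbf{tight cluster} at time $t$ if $K=\cN_i$ for some agent $i$ such that $r_{ik}<\eps$ for all $k\in K$.
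\end{defn}

By the triangle inequality, a tight cluster satisfies
\begin{equation}\label{eq:tight}
 r_{kl}<2\eps\le\rho\le1-\eps<r_{kj}\qquad\text{for }k,l\in K,\ j\notin K .
\end{equation}
It is therefore a component of $G_\eps(t)$. We will show that at almost every time before $\tau$, either $V$ decays at a rate of order $1/N$, or the tight clusters lose energy at a total \emph{relative} rate of that order. The relative losses of one cluster add up to $O(\log N)$, and Corollary~\ref{cor:count} limits the number of clusters.

Let $\psi(z)=|z|^2/8$ for $|z|\le4$ and $\psi(z)=|z|-2$ for $|z|\ge4$. This (Huber) function is convex and $C^1$, with $|\nabla\psi|\le1$. We define
\[
 V=\max_\pi\ \frac12\sum_{i,l=1}^N\pi_i\pi_l\,\psi(x_i-x_l),
\]
where $\pi$ ranges over probability vectors. Then $V$ is a Lipschitz function of the configuration and $0\le V\le D/2$. Given a maximizer $\pi$, put
\[
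 \Pi=\{i:\pi_i>0\},\qquad u_i=-\sum_l\pi_l\nabla\psi(x_i-x_l),\qquad \theta_i=\sum_{l:\,r_{il}\le2}\pi_l .
\]
Note that $|u_i|\le1$, and that $0<\theta_i\le1$ for $i\in\Pi$.

\begin{lem}\label{lem:V}
For every configuration and every maximizer $\pi$,
\begin{gather}
 \ip{u_i}{x_j-x_i}\ge\frac{\theta_i}8\,r_{ij}^2\qquad\text{if }i\in\Pi\text{ and }r_{ij}\le2,\label{eq:exposed}\\
 \sum_{i\in\Pi}\frac{\pi_i\theta_i}{n_i}\ge\frac1N .\label{eq:mass}
\end{gather}
Along an admissible motion we have, for almost every $t$,
\begin{equation}\label{eq:Vdot}
 -\dot V\ge\sum_{i\in\Pi}\pi_i\ip{u_i}{w_i},
\end{equation}
and each term of this sum is nonnegative.
\end{lem}
\begin{proof}
Let $U(y)=\sum_l\pi_l\psi(y-x_l)$, so that $u_i=-\nabla U(x_i)$. Moving a little mass from $i\in\Pi$ to $j$ cannot increase the quantity being maximized, so $U(x_j)\le U(x_i)$. Hence
\[
 \ip{u_i}{x_j-x_i}\ge\sum_l\pi_l\Big[\psi(x_j-x_l)-\psi(x_i-x_l)-\ip{\nabla\psi(x_i-x_l)}{x_j-x_i}\Big].
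\]
Each bracket is nonnegative by convexity. If $r_{il}\le2$ and $r_{ij}\le2$, both arguments lie in the ball where $\psi$ is quadratic, and the bracket equals $r_{ij}^2/8$. This proves \eqref{eq:exposed}.

If $i\in\cN_k$, all of $\cN_k$ lies within distance $2$ of $x_i$, so $\theta_i\ge\sum_{l\in\cN_k}\pi_l$. Therefore
\[
 \sum_{i\in\Pi}\frac{\pi_in_i}{\theta_i}=\sum_{k=1}^N\ \sum_{i\in\Pi\cap\cN_k}\frac{\pi_i}{\theta_i}\le N .
\]
Since $\sum_i\pi_i=1$, the Cauchy--Schwarz inequality gives \eqref{eq:mass}.

Finally, differentiating with $\pi$ held fixed gives $-\dot V=\sum_{i\in\Pi}\pi_i\ip{u_i}{v_i}$. By \eqref{eq:exposed} we may apply (S2) with $u=u_i$, and also $\ip{u_i}{w_i}\ge0$.
\end{proof}

For a nonempty proper subset $K$ with $n$ elements, let $\beta_K$ be the number of pairs $(k,j)$ with $k\in K$, $j\notin K$ and $r_{kj}<1$. If there is no such pair, set $\beta_K=1$. We define
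\[
 I_K=\sum_{\{k,l\}\subseteq K}r_{kl}^2,\qquad \gamma_K=\frac{\beta_K^2}{n+\beta_K},\qquad Q_K=\sum_{k\in K}s_k|v_k|^2 .
\]
These measure the spread of $K$, its attachment to the other agents, and its dissipation. If $z$ is the centroid of $K$, then
\begin{equation}\label{eq:basic}
 \sum_{k\in K}|x_k-z|^2=\frac{I_K}n,\qquad \frac1N\le\gamma_K\le\frac{N^2}4 .
\end{equation}

\begin{prop}\label{prop:key}
Along an admissible motion, for almost every $t$ at which the configuration is connected and $D(t)>1$,
\begin{equation}\label{eq:key}
 \frac1N\le-\frac{8\kappa}{\eps^2}\,\dot V+200\kappa\sum_{K\text{ tight}}\frac{Q_K}{\max(I_K,\gamma_K)} .
\end{equation}
\end{prop}
\begin{proof}
Fix such a time and a maximizer $\pi$. We split the agents $i\in\Pi$ into two cases and bound their contributions to the sum in \eqref{eq:mass}.

\medskip\noindent
$\bullet$ \textbf{Case 1: some $k\in\cN_i$ satisfies $\ip{u_i}{x_k-x_i}\ge\theta_i\eps^2/8$.}

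\smallskip
By \eqref{eq:exposed}, every neighbor contributes a nonnegative amount to $\ip{u_i}{w_i}$. Keeping only $k$, we get $\ip{u_i}{w_i}\ge\theta_i\eps^2/(8\kappa n_i)$. By \eqref{eq:Vdot}, the agents of Case~1 contribute at most $-8\kappa\eps^{-2}\dot V$ in total.

\medskip\noindent
$\bullet$ \textbf{Case 2: every $k\in\cN_i$ satisfies $\ip{u_i}{x_k-x_i}<\theta_i\eps^2/8$.}

\smallskip
Then \eqref{eq:exposed} gives $r_{ik}<\eps$ for all $k\in K:=\cN_i$. As $D>1$, the set $K$ is proper, so it is a tight cluster. Let $n=|K|$, let $\partial K$ be the set of pairs $(k,j)$ with $k\in K$, $j\notin K$ and $r_{kj}\le1$, and let $b=|\partial K|$. Connectivity gives $b\ge1$, hence $b\ge\beta_K$. For $(k,j)\in\partial K$ we have $1<r_{ij}\le2$, so by \eqref{eq:exposed}
\begin{equation}\label{eq:margin}
 \ip{u_i}{x_j-x_k}\ge\frac{\theta_i}8(1-\eps^2)\ge\frac{\theta_i}9 .
\end{equation}
In other words, the links leaving $K$ all pull toward the same side. By \eqref{eq:tight}, the critical neighbors of any $k\in K$ lie outside $K$. Thus \eqref{eq:margin} allows us to use \eqref{eq:farkas} for every $k\in K$:
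\begin{equation}\label{eq:balance}
 s_kv_k=\sum_{l\in K}\Phi_{kl}(x_l-x_k)+\sum_{j:\,(k,j)\in\partial K}f_{kj}(x_j-x_k),
\end{equation}
where $f_{kj}=\Phi_{kj}+s_k\lambda_{kj}\ge1$. Put $F=\sum_{\partial K}f_{kj}$ and $W=\sum_{k\in K}s_k|v_k|$.

We test \eqref{eq:balance} in two ways. First, take the scalar product with $u_i$ and sum over $k$. The internal terms cancel, and \eqref{eq:margin} gives
\[
 \theta_ib\le\theta_iF\le9W .
\]
Second, take the scalar product with $z-x_k$ and sum over $k$. The internal terms add up to $\sum_{\{k,l\}\subseteq K}\Phi_{kl}r_{kl}^2\ge I_K$, and $|z-x_k|\le\sqrt{I_K/n}$ by \eqref{eq:basic}. Hence $I_K\le\sqrt{I_K/n}\,(W+F)$, and so
\[
 \theta_i\sqrt{nI_K}\le\theta_i(W+F)\le10W .
\]
By the Cauchy--Schwarz inequality, $W^2\le Q_K\sum_{k\in K}s_k\le\kappa(n^2+b)Q_K$. Altogether,
\[
 \theta_i^2\,\frac{\max(nI_K,b^2)}{n^2+b}\le100\kappa\,Q_K .
\]
The fraction is at least $b^2/(n(n+b))\ge\gamma_K/n$. It is also at least $I_K/(2n)$. This is clear if $b\le n^2$, while if $b>n^2$ the fraction is at least $b/2$, and $b>n^2\ge I_K$. We conclude that
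\begin{equation}\label{eq:case2}
 \frac{\theta_i^2}n\le200\kappa\,\frac{Q_K}{\max(I_K,\gamma_K)} .
\end{equation}

Among the agents of Case~2 that share the same set $K$, let $i$ have the largest $\theta_i$. These agents all lie in $K$ and have $n$ neighbors, and $\sum_{k\in K}\pi_k\le\theta_i$. Together they contribute at most $\theta_i^2/n$ to \eqref{eq:mass}. Summing \eqref{eq:case2} over the sets $K$ completes the proof.
\end{proof}

It remains to integrate the last term of \eqref{eq:key}. Let $\Psi(r)=\int_0^{\min(r,1)}s\Phi(s)\,ds$. Along any locally Lipschitz curve $\Psi(r_{kj})$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:Psi}
 \frac d{dt}\Psi(r_{kj})=-\Phi_{kj}\big(\ip{v_k}{x_j-x_k}+\ip{v_j}{x_k-x_j}\big).
\end{equation}
This is the chain rule when $r_{kj}\ne1$, and both sides vanish almost everywhere on the set of times where $r_{kj}=1$.

\begin{lem}\label{lem:cost}
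Along a solution of Model~\ref{m:new}, every nonempty proper subset $K$ satisfies
\[
 \int_{\{t:\,K\text{ is tight}\}}\frac{Q_K}{\max(I_K,\gamma_K)}\,dt\le42\kappa^2\log N .
\]
\end{lem}
\begin{proof}
We drop the index $K$ and write $n=|K|$. It suffices to bound the integral over $[t_1,t_2]$, where $t_1<t_2$ are any two times at which $K$ is tight. Let $i$ be an agent with $K=\cN_i(t_2)$. We use Proposition~\ref{prop:trap} and \eqref{eq:tight}, forward from $t_1$ and backward from $t_2$. They show that throughout $[t_1,t_2]$,
\begin{equation}\label{eq:life}
 r_{kl}\le\rho,\qquad r_{kj}>\rho,\qquad r_{ij}\ge1\qquad\text{for }k,l\in K,\ j\notin K .
\end{equation}
Proposition~\ref{prop:trap} also shows that $\beta$, and therefore $\gamma$, is a non-decreasing step function. Define the local energy
\[
 E=\sum_{\{k,l\}\subseteq K}\Psi(r_{kl})-R,\qquad R=\sum_{k\in K,\ j\notin K}\big(\Psi(1)-\Psi(r_{kj})\big)\ge0 .
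\]
By \eqref{eq:Psi}, (S1) and (S3), which applies because of \eqref{eq:life},
\begin{equation}\label{eq:Edot}
 \dot E=-\sum_{k\in K}s_k\ip{w_k}{v_k}-\sum_{k\in K,\ j\notin K}\Phi_{kj}\ip{v_j}{x_k-x_j}\le-Q .
\end{equation}
The control thus prevents the outside agents from feeding energy into $K$.

Next we bound $R$. It has at most $\beta$ nonzero terms. Since $r_{ij}\ge1$, each of them is at most
\[
 \kappa(1-r_{kj})\le\kappa\,r_{ik}\le\kappa\min\big(1,\sqrt{2I/n}\big),
\]
where we used \eqref{eq:basic}. If $\beta\le n$, then $\gamma\ge\beta^2/(2n)$ and
\[
 R\le\kappa\beta\sqrt{2I/n}\le\frac I2+\frac{\kappa^2\beta^2}n\le\frac I2+2\kappa^2\gamma .
\]
If $\beta>n$, then $\gamma\ge\beta/2$ and $R\le\kappa\beta\le2\kappa^2\gamma$. The first sum in $E$ lies between $I/2$ and $\kappa I/2$. So in both cases $H=E+3\kappa^2\gamma$ satisfies
\begin{equation}\label{eq:H}
 \kappa^2\gamma\le H\le\frac\kappa2I+3\kappa^2\gamma\le\frac72\kappa^2\max(I,\gamma).
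\end{equation}
With \eqref{eq:basic} and $I\le N^2/2$, this gives $\kappa^2/N\le H\le\kappa^2N^2$.

Between the jumps of $\gamma$ we have $\frac d{dt}\log H\le-Q/H$ by \eqref{eq:Edot}. When $\gamma$ jumps from $\gamma^-$ to $\gamma^+$, the lower bound in \eqref{eq:H} gives
\[
 \frac{H^+}{H^-}\le1+3\Big(\frac{\gamma^+}{\gamma^-}-1\Big)\le\Big(\frac{\gamma^+}{\gamma^-}\Big)^3 .
\]
Consequently
\[
 \int_{t_1}^{t_2}\frac QH\,dt\le\log\frac{H(t_1)}{H(t_2)}+3\log\frac{\gamma(t_2)}{\gamma(t_1)}\le12\log N,
\]
and the upper bound in \eqref{eq:H} yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The solution stays connected by Proposition~\ref{prop:trap}, so \eqref{eq:key} holds for almost every $t<\tau$. We integrate it over $[0,T]$, for any finite $T\le\tau$. The functional $V$ decreases by at most $D_0/2$. By Corollary~\ref{cor:count} at most $2(L-1)$ sets are ever tight, and Lemma~\ref{lem:cost} applies to each. Therefore
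\[
 \frac TN\le\frac{4\kappa D_0}{\eps^2}+200\kappa\cdot2(L-1)\cdot42\kappa^2\log N,
\]
which is \eqref{eq:main}. A connected configuration has $D_0\le N-1$, and $L\le N$, so $\tau\le CN^2\log N$. Proposition~\ref{prop:contract} gives the remaining statements.
\end{proof}

\begin{remark}
If the initial configuration is connected by links of length at most $1-\eps$, then $L=1$ and the logarithmic term disappears. In that case $\tau\le4\kappa\eps^{-2}ND_0$ in every dimension.
\end{remark}

\subsubsection{1-D Case}

On the line, Model~\ref{m:new} is the original NOLB model (Remark~\ref{rem:same}). Consecutive components of $G_\eps(0)$ are more than $1-\eps\ge2/3$ apart, so $L-1\le3D_0/2$, and Theorem~\ref{thm:main} takes the following form.

\begin{cor}\label{cor:1d}
If $d=1$, every solution with a connected initial configuration satisfies $\tau\le CND_0\log N$, where $C$ depends only on $\kappa$ and $r_*$.
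\end{cor}

We now show that this estimate is sharp, logarithm included. In our example a heavy group collects a chain of single agents one at a time. It must come within a distance of order $1/N$ of each of them before that agent is released.

\begin{theorem}\label{thm:lower}
Let $\Phi=\mathbf 1_{[0,1]}$, $0<r_*<1$ and $N\ge10/\eps$. For every integer $D_0$ with $4\le D_0\le N/2$ there is a solution on the line, starting from a connected configuration of diameter $D_0$, such that
\[
 \tau\ge\frac1{40}\,ND_0\log N .
\]
Up to time $\frac1{40}ND_0\log N$ it satisfies the equations of Models~\ref{m:old} and~\ref{m:new} at all but finitely many times.
\end{theorem}
\begin{proof}
Place one agent, called $y_k$, at each integer $k=1,\dots,D_0-1$. Divide the other agents as evenly as possible between $0$ and $D_0$, so that each end receives at least $N/4$ of them. We describe the motion of the left end and ignore the right end for the moment.

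Let $n\ge N/4$ be the number of agents at $0$. Since $N\ge10/\eps\ge30$, we have $2/n<\eps$ and $n-2\ge\sqrt N$. Let $S_k$ be the set of the $n+k$ agents that start in $[0,k]$, and let $c_k(t)$ be their mean opinion. We say that the system is in \emph{state $k$} if $S_k$ lies in $[k,k+2/n]$ and $y_{k+1},y_{k+2},\dots$ have not moved. It starts in state $0$, and we pass from state $k$ to state $k+1$ in two stages.

In both stages each moving agent follows $\dot x_i=c-x_i$, where the target $c$ is one of the means $c_l$. Between switching times, the velocities of the moving agents therefore solve a linear system with nonnegative off-diagonal coefficients. At a switching time, either a target is raised or a new agent starts with zero velocity. The initial velocities are nonnegative, so all velocities remain nonnegative.

\medskip\noindent
$\bullet$ \textbf{Stage 1: approach.} The agents of $S_k$ follow $\dot x_i=c_{k+1}-x_i$ and the others rest. The moving agents stay in $[k,k+1)$, so their set of neighbors is indeed $S_{k+1}$. The quantity $Z=\sum_{i\in S_k}(k+1-x_i)$ satisfies
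\[
 \dot Z=-\frac Z{n+k+1},
\]
and initially $Z\ge n-2$. The desired velocity of $y_{k+1}$ is $(1-Z)/(n+k+2)$. While $Z>1$ it is negative, and $y_{k+1}$ is held in place by $y_{k+2}$. We end the stage when $Z=1$, which takes a time at least $n\log(n-2)$. Differences within $S_k$ decay like $e^{-t}$, so $S_k$ then has diameter at most $1/n$. Its mean is $k+1-1/(n+k)$, and hence $S_{k+1}$ lies in $[k+1-2/n,\,k+1]$.

\medskip\noindent
$\bullet$ \textbf{Stage 2: crossing.} Now all of $S_{k+1}$ moves. An agent with $x_i<k+1$ has target $c_{k+1}$. An agent with $x_i\ge k+1$ also sees $y_{k+2}$ and has target $c_{k+2}$; the first such agent is $y_{k+1}$, which starts with zero velocity. We end the stage when all have reached $k+1$. The moving agents stay in $[k+1-2/n,\,k+2)$, so
\[
 0<c_{k+2}-c_{k+1}=\frac{k+2-c_{k+1}}{n+k+2}\le\frac1n .
\]
Thus $\frac d{dt}(x_i-x_j)\le-(x_i-x_j)+1/n$ within $S_{k+1}$, and the diameter of this set stays at most $2/n$. In particular it remains within $2/n$ of $k+1$ during the stage. So $y_{k+2}$ has a critical neighbor on each side, namely $y_{k+1}$ and $y_{k+3}$, and is held in place. The sum of the velocities is at least $c_{k+2}-c_{k+1}\ge(1-2/n)/N$. The stage therefore ends in finite time, and it ends in state $k+1$.

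\medskip
The moving group always has diameter at most $2/n<\rho$ and moves to the right, so the control does not act on it. The resting agents farther along have a neighbor at distance one on each side. Hence the motion satisfies the equations away from the finitely many switching times.

Let $q=\lfloor D_0/2\rfloor$. We run this construction from both ends, and stop when one of them completes its approach stage with $k=q-2$. Until then the agents $y_{q-1},\dots,y_{D_0-q+1}$ are at rest, so the two constructions do not interfere and $D\ge2$. The end that finishes first has gone through $q-1\ge D_0/5$ approach stages, each lasting at least $\frac N4\log\sqrt N$. This gives the stated time. We continue the solution afterwards by Proposition~\ref{prop:exist}.
\end{proof}

Placing this example on a line in $\R^d$, with $D_0=\lfloor N/2\rfloor$, we obtain the exact order of the worst case.

\begin{cor}
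Let $\Phi=\mathbf 1_{[0,1]}$, $0<r_*<1$, $d\ge1$ and $N\ge10/\eps$. The supremum of $\tau$ over the solutions of Model~\ref{m:new} in $\R^d$ with connected initial data lies between $\frac1{100}N^2\log N$ and $CN^2\log N$, where $C$ depends only on $r_*$.
\end{cor}

\section{Original and relaxed no one left behind}

In the relaxed dynamics (RNOLB) of \cite{LMW}, an agent ignores a member of $\cB_i$ when one of its neighbors is already taking care of it. The velocity is then the projection of $w_i$ onto $\cC_i(S_i)$ for some $S_i\subseteq\cB_i$. In Example~\ref{ex:break} the two constraints protect different agents, so neither is dropped, and the relaxed dynamics can disconnect as well. We now show that loss of connectivity is the only way in which either control can fail. By Remark~\ref{rem:proj} their trajectories are admissible motions, however the sets $S_i(t)$ are chosen.

\begin{theorem}\label{thm:general}
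Let $d\ge1$ and $0<r_*<1$, and let $\Phi$ be continuous and positive on $[0,1]$. Along an admissible motion, the set of times at which the configuration is connected and $D(t)>1$ has measure at most
\[
 T_*=\frac{4\kappa}{\eps^2}\,ND_0+50\kappa^2N^4 .
\]
The motion converges to a consensus if and only if it is connected on a set of times of measure greater than $T_*$. If it is connected at all times, then $\tau\le T_*$.
\end{theorem}
\begin{proof}
The total energy $\sum_{\{i,j\}}\Psi(r_{ij})$ lies in $[0,\kappa N^2/4]$. By \eqref{eq:Psi} and (S1) its derivative is at most $-\sum_is_i|v_i|^2$. The tight clusters at a given time are disjoint, being components of $G_\eps(t)$, and $\gamma_K\ge1/N$. Hence
\[
 \int_0^\infty\sum_{K\text{ tight}}\frac{Q_K}{\max(I_K,\gamma_K)}\,dt\le N\int_0^\infty\sum_is_i|v_i|^2\,dt\le\frac{\kappa N^3}4 .
\]
By Lemma~\ref{lem:V}, $\dot V\le0$ almost everywhere. Integrating \eqref{eq:key} over the set of times in question gives the bound $T_*$, and with it the last statement. If the motion is connected on a set of larger measure, then $D(t)\le1$ for some $t$, and Proposition~\ref{prop:contract} gives a consensus. Conversely, a motion that converges to a consensus is connected at all large times.
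\end{proof}

\section{Conclusion and future work}

The NOLB control of \cite{LMW} can lose connectivity in dimension two and higher, and extending it to the full critical annulus repairs this. For the annular dynamics we proved that connected configurations reach a consensus with $\tau=O(N^2\log N)$, uniformly in the dimension. For the indicator interaction function this order is sharp. The logarithm comes from the time a large group needs to absorb a single agent that is held back by the control.

Several questions remain. We have not tried to optimize the dependence on $\kappa$ and $r_*$, and we do not know whether the bound $O(ND_0\log N)$ of Corollary~\ref{cor:1d} holds for $d\ge2$. Nor do we claim that the order $N^4$ in Theorem~\ref{thm:general} is sharp. Improving it by our method would require a substitute for Lemma~\ref{lem:cost} and Corollary~\ref{cor:count} when links may break.

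\appendix
\section{Appendix}

We use the standard existence theorem for differential inclusions \cite[Chapter 2]{AC}. Suppose that a set-valued map $\mathcal F$ on a Euclidean space has a closed graph and nonempty convex values, and that $|v|\le C(1+|X|)$ for all $v\in\mathcal F(X)$. Then $\dot X\in\mathcal F(X)$ has a locally Lipschitz solution on $[0,\infty)$ from every initial point.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Let $\mathcal E$ be the set of pairs $(i,j)$ with $r_{ij}(0)\le1$, including those with $i=j$. For an arbitrary configuration $X$, define $w_i^{\mathcal E}$ by \eqref{eq:w}, using the weight $\Phi(\min(r_{ij},1))$ for $(i,j)\in\mathcal E$ and $0$ otherwise. This is a continuous function of $X$. Let $\mathcal F(X)$ be the set of $(v_i)_i$ satisfying (S1)--(S3), with $w_i$ replaced by $w_i^{\mathcal E}$ and with the condition $r_{ij}\le1$ replaced by $(i,j)\in\mathcal E$, both in $\cA_i$ and in (S3).

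The set $\mathcal F(X)$ is nonempty, since it contains the projected velocities. It is convex, since (S1) defines a ball and the other conditions are linear in $v_i$. The growth bound holds because (S1) gives $|v_i|\le|w_i^{\mathcal E}|$.

To see that the graph is closed, let $X^m\to X$ and $v^m\to v$ with $v^m\in\mathcal F(X^m)$. Condition (S1) passes to the limit. So does (S3), because $r_{ij}>\rho$ is an open condition. For (S2), note that $\cA_i(X^m)\subseteq\cA_i(X)$ for large $m$. A vector $u$ that satisfies the strict inequalities at $X$ therefore satisfies them at $X^m$ for large $m$, and we can again pass to the limit.

Take a solution of $\dot X\in\mathcal F(X)$. For $(i,j)\in\mathcal E$ the distance $r_{ij}$ cannot increase while it exceeds $\rho$, so it stays at most $1$. Until the first time at which a pair outside $\mathcal E$ reaches distance $1$, which is positive, the links are exactly $\mathcal E$ and the original conditions (S1)--(S3) hold. If that time is finite we restart from it with a strictly larger set $\mathcal E$. There are finitely many restarts and no link is ever lost, so we obtain a solution on $[0,\infty)$.
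\end{proof}

\end{document}
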